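# Adaptive Stochastic MPC under Unknown Noise Distribution: Sure Violation Budgets and $\tilde\Theta(T^{1/3})$ Regret for Regular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of stochastic MPC (SMPC) for known linear systems with hard input constraints, chance state constraints, and bounded i.i.d. noise of unknown distribution. Given a robust backup controller, we design an adaptive scheme with two guarantees that need no confidence parameter. For every noise sequence, the fraction of violated time steps never exceeds the prescribed level. For every noise distribution, the unconditional chance constraints hold at every time step. The benchmark is the best causal controller that knows the distribution and stays in the same operating envelope. If the state matrix is invertible, the noise density has bounded variation, and the problem is regular, the regret is $O(T^{1/3}\log^3T)$. Regularity asks that the optimal closed loop mixes and that the optimal cost obeys a curvature bound, which holds for almost all risk levels. The exponent is exact on every such problem with a nonzero Lagrange multiplier: any controller with the first guarantee has regret $\Omega(T^{1/3})$ at some time up to $T$, even if it knows the distribution. For a scalar plant, we show that the chance constraints alone give the same minimax exponent.

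## 1. Introduction

Stochastic model predictive control lowers operating cost by tolerating occasional constraint violations. The usual way to enforce a chance constraint is to tighten it by a margin computed from the noise distribution [Kouvaritakis et al., 2010]. In applications, this distribution has to be learned while the system runs.

Stamouli et al. [2022] estimate the noise covariance online and relax a tube controller through time-uniform confidence intervals. With probability $1-\delta$, their scheme satisfies the chance constraints at all times. They leave the regret of SMPC under unknown noise distribution as an open problem. They also identify two sources of conservatism: the fixed tube gain and the moment-based tightening. A third source is that tightening bounds the violation probability conditionally on every history, which is more than the chance constraint asks. To account for all three, regret must be measured against the best causal controller.

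Another line of work controls the observed frequency of violations [Korda et al., 2014; Muñoz-Carpintero et al., 2018; Shi and Jones, 2025]. It provides asymptotic or pathwise frequency bounds but, to our knowledge, no rate of convergence to the optimal cost. On the learning side, Hutchinson et al. [2026] obtain square-root regret under chance constraints for unknown dynamics and Gaussian noise. Wang et al. [2026] study fast rates of policy regret, including for known dynamics with an estimated noise law. We know of no earlier result that determines the regret exponent against the full chance-constrained optimum for a nonparametric noise law.

This paper determines that exponent for regular problems. We contribute the following.

i) Given a robust backup controller, we design an adaptive SMPC scheme that respects the violation frequency at all times **for every noise sequence**. It also satisfies the chance constraints at every step **for every noise distribution** (Theorem 2).

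ii) For an invertible state matrix, a noise density of bounded variation and a regular problem (Definition 1), its regret is $O(T^{1/3}\log^3T)$ (Theorem 3). The underlying control problem is nonconvex. The key step shows that process noise and the quadratic input cost supply the margin condition needed for fast learning (Lemma 2).

iii) On every such problem with a nonzero multiplier, the frequency guarantee costs $\Omega(T^{1/3})$ at some time up to $T$, even under a known distribution (Theorem 1). Learning therefore adds at most a polylogarithmic factor. For a scalar plant and a class of Lipschitz densities, the minimax exponent is also $1/3$ without the frequency guarantee (Theorem 4).

Our scheme solves a dynamic program on a grid, and we make no claim of computational efficiency in high dimension. Appendix A contains the proofs.

## 2. Problem Formulation

We use the model of Stamouli et al. [2022],

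$$x_{t+1}=Ax_t+Bu_t+w_t,\tag{1}$$

with $x_t\in\mathbb R^n$, a fixed initial state $x_0$, and inputs in a bounded polytope $\mathcal U\subset\mathbb R^m$. The noise is i.i.d. with values in the hypercube $\mathcal W=[-a_w,a_w]^n$. We know $A$, $B$ and $a_w$, but not the noise distribution or its mean. The stage cost is $\ell(x,u)=x^TQx+u^TRu$ with $Q,R\succ0$. Controllers are causal and may use a random seed independent of the noise.

Define the violation vector $v(x)\in\{0,1\}^q$ by $v_j(x)=\mathbf 1\{g_j^Tx>h_j\}$. For risk levels $\alpha\in(0,1)^q$, the *chance constraints* are

$$\mathbb P(g_j^Tx_t\le h_j)\ge1-\alpha_j\qquad\text{for all }j\text{ and }t\ge0.\tag{2}$$

The probability in (2) is unconditional. We also impose the *sure violation budget*

$$S_t:=\alpha t-\sum_{i=1}^tv(x_i)\ge0\qquad\text{for all }t\text{ and all noise sequences in }\mathcal W.\tag{3}$$

Constraint (2) protects each time step on average over runs, and (3) protects each run on average over time. We seek a controller that satisfies both and approaches the optimal cost as fast as possible.

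Vector inequalities are componentwise. We write $|\cdot|$ for the Euclidean norm, $\operatorname{sp}(f)=\sup f-\inf f$, and $\mathrm{TV}\in[0,1]$ for total variation distance.

## 3. Robust Tube-based Backup Controller

To meet (3), the controller must be able to stop violating. Fix bounded polytopes $\mathcal C\ni x_0$ and $\mathcal Y$ with $\mathcal Y\oplus\mathcal W\subseteq\mathcal C$, and define the *operating envelope*

$$\mathcal Z=\{(x,u)\in\mathcal C\times\mathcal U: Ax+Bu\in\mathcal Y\},\qquad \mathcal U(x)=\{u:(x,u)\in\mathcal Z\}.$$

A controller is *admissible* if it keeps $(x_t,u_t)$ in $\mathcal Z$.

**Assumption 1.** The pair $(A,B)$ is stabilizable. We know an integer $N\ge1$ and a deterministic *backup controller* that is admissible from every starting state in $\mathcal C$. For every noise sequence and every $t\ge N$, counted from its start:

- $v(x_t)=0$;
- $(x_t,u_t)$ is at least a fixed positive distance from the boundary of $\mathcal Z$;
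- $x_t$ does not depend on the starting state.

When started from $x_0$, the backup has $v(x_t)=0$ for all $t\ge0$.

**Remark 1.** Tube MPC [Mayne et al., 2005] provides such a backup when $(A,B)$ is controllable, $x_0=0$, and the tube of some stabilizing gain $K$ satisfies the state and input constraints strictly. Answer each noise vector with $K$ for many steps, then steer its small remainder to zero in $n$ steps. This gives a strictly feasible polytopic tube $\mathcal E$ with finite memory.

Let $\bar{\mathcal X}$ be the set of nominal states that can be steered to zero in $N$ steps with inputs in a small cube, where $N$ exceeds that memory. Take $\mathcal C=\mathcal E\oplus\bar{\mathcal X}$ and $\mathcal Y=\mathcal C\ominus\mathcal W$. If $A$ is Schur stable and $N$ is large, $\mathcal C$ contains all reachable states, so the envelope excludes no controller.

## 4. Optimal Control under Known Noise Distribution

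This section describes the benchmark and shows what (3) costs when nothing has to be learned. The next assumption is used only for performance statements.

**Assumption 2.** The matrix $A$ is invertible. The noise has a density $p$ with $\int|p(w-y)-p(w)|\,dw\le L|y|$ for all $y\in\mathbb R^n$.

This bounded-variation condition covers uniform and truncated Gaussian noise. It implies, for bounded measurable $f$,

$$|\mathbb Ef(y+w)-\mathbb Ef(y'+w)|\le L\operatorname{sp}(f)\,|y-y'|.\tag{4}$$

A *steady state* is a law $\mu$ of $(x,u)\in\mathcal Z$ under which $x$ and $Ax+Bu+w$ have the same distribution, with $w$ independent of $(x,u)$. Following the occupation-measure approach [Altman, 1999], define

$$J(a)=\inf\{\mu(\ell):\mu\text{ a steady state},\ \mu(v)\le a\},\qquad \operatorname{Reg}(T)=\mathbb E\sum_{t<T}\ell(x_t,u_t)-TJ(\alpha).\tag{5}$$

For a vector of violation prices $\lambda\ge0$, let

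$$H_{\lambda,V}(y)=\mathbb E(\lambda^Tv+V)(y+w),\qquad(\mathcal T_\lambda V)(x)=\min_{u\in\mathcal U(x)}\{\ell(x,u)+H_{\lambda,V}(Ax+Bu)\}.\tag{6}$$

**Lemma 1.** *Under Assumptions 1 and 2, $J$ is finite, convex and nonincreasing on $\mathbb R_+^q$. For each $\lambda\ge0$, the equation*

$$\mathcal T_\lambda V=V+\rho(\lambda)\tag{7}$$

*has a Lipschitz solution. Every bounded solution has $\rho(\lambda)=\min_\mu\mu(\ell+\lambda^Tv)=\inf_{a\ge0}\{J(a)+\lambda^Ta\}$.*

A Borel feedback $\pi$ is *greedy* for a function $H$ on $\mathcal Y$ if $\pi(x)$ minimizes $\ell(x,u)+H(Ax+Bu)$ over $\mathcal U(x)$. Let $\Gamma_H(x,u)\ge0$ be this expression minus its minimum. We say that $\hat H$ is *$\delta$-close* to $H$ if

$$|(\hat H-H)(y)-(\hat H-H)(y')|\le\delta|y-y'|+\delta^2\qquad\text{for all }y,y'\in\mathcal Y.$$

Violation probabilities need not be convex, so greedy inputs can jump. The next lemma shows that they are nevertheless stable on average.

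**Lemma 2.** *Let Assumptions 1 and 2 hold, let $H$ be continuous, and let $\pi$ be greedy for $H$. Suppose $(x,u)\in\mathcal Z$ is random and $x$ is distributed as $y+w$, with $y\in\mathcal Y$ independent of $w$. Then*

$$\big(\mathbb E|u-\pi(x)|\big)^2\le C\,\mathbb E\,\Gamma_H(x,u),\tag{8}$$

*where $C$ does not depend on $H$. If $\hat\pi$ is greedy for a function that is $\delta$-close to $H$, then $\mathbb E|\hat\pi(x)-\pi(x)|\le C\delta$ and $\mathbb E\,\Gamma_H(x,\hat\pi(x))\le C\delta^2$.*

**Remark 2.** In online learning, an injected random linear term is known to stabilize nonconvex minimizers [Agarwal et al., 2019; Suggala and Netrapalli, 2020]. Here the process noise plays that role. With hard input constraints, a shift of the state is no longer equivalent to a linear term, so a different proof is needed.

**Definition 1.** The problem is *regular*, with constants $(\kappa,\tau)$, if the following hold.

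**(R1)** For some $\lambda^*$ and all $a\ge0$,

$$J(a)\le J(\alpha)-\lambda^{*T}(a-\alpha)+\kappa|a-\alpha|^2.\tag{9}$$

**(R2)** There are a solution $V^*$ of (7) at $\lambda^*$ and a greedy feedback $\pi^*$ for $H^*=H_{\lambda^*,V^*}$ such that, under $\pi^*$, the laws of $x_\tau$ from any two states in $\mathcal C$ are within $\mathrm{TV}$ distance $1/2$.

By convexity, (R1) gives $\lambda^*=-\nabla J(\alpha)\ge0$. We write $\Gamma=\Gamma_{H^*}$, and $\mu^*$ for the steady state of $\pi^*$.

**Lemma 3.** *Let Assumptions 1 and 2 hold.*

*(a) Condition (R1) holds for Lebesgue almost every $\alpha$.*

*(b) Given (R1), condition (R2) holds if each map $y\mapsto\mathbb Ev_j(y+w)$ is convex on $\mathcal Y$.*

*(c) In a regular problem, $\mu^*(v)\le\alpha$ and $\lambda^{*T}(\alpha-\mu^*(v))=0$. Every admissible controller satisfies*

$$\operatorname{Reg}(T)=\mathbb E\sum_{t<T}\Gamma(x_t,u_t)+\lambda^{*T}\mathbb ES_T+V^*(x_0)-\mathbb EV^*(x_T).\tag{10}$$

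Part (b) applies, for example, when $v=0$ on $\mathcal Y$ and each $g_j^Tw$ has a nonincreasing density on $[0,\infty)$. The theorems below do not assume this convexity.

By (10), every admissible controller satisfying (2) has expected cost at least $TJ(\alpha)-\operatorname{sp}(V^*)$. Up to a constant, an upper bound on (5) is therefore a bound against the best such controller, even one that knows both the distribution and $T$.

**Theorem 1 (Price of the sure budget).** *Let Assumptions 1 and 2 hold, and let the problem be regular with $\lambda^*\ne0$. There is $c>0$ such that, for all large $T$, every admissible controller satisfying (3) has*

$$\max_{t\le T}\operatorname{Reg}(t)\ge cT^{1/3}.$$

*This includes controllers that know the noise distribution.*

Informally, holding a reserve of $b$ unused violations costs order $b$. Keeping the random violation count within that reserve costs order $b^{-2}$ per step. The same trade-off appears in the power–delay bound of Berry and Gallager [2002].

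## 5. Adaptive SMPC under Unknown Noise Distribution

Our scheme charges a price for violations and adjusts the price from the violations it observes. Combining a learned multiplier with such feedback has a precedent in network control [Huang et al., 2014]. The monitor that returns control to the backup is in the spirit of Korda et al. [2014].

**Epochs.** For epoch $k$, set

$$s=2^k,\qquad b=s^{1/3}\log^3s,\qquad\eta_k=8b/s,\qquad\bar\alpha=\alpha-\eta_k\mathbf 1,\qquad N_k=\lceil3b/\alpha_{\min}\rceil.$$

Choose $k_0\ge7$ so that $b\ge N+1$, $\eta_k\le\alpha_{\min}$ and $N_k\le s/2$ for all $k\ge k_0$. Draw independent start times $\sigma_k$ uniformly from $\{s,\dots,3s/2-1\}$. Epoch $k$ chooses $u_t$ for $\sigma_k\le t<\sigma_{k+1}$, so its length lies between $s/2$ and $2s$. The backup runs until $\sigma_{k_0}$.

**Predictive controller.** Recover $w_0,\dots,w_{s-1}$ from (1). Form $M=\lceil\log^2s\rceil$ disjoint groups of $\lfloor s/M\rfloor$ samples, and let $\hat{\mathbb E}_l$ denote the average over group $l$. Cut $\mathcal Y$ by a cubic lattice into $O(s^n)$ closed cells of diameter at most $1/s$, and pick a point $y_F$ in each cell $F$. Let $\Lambda=(s^{-1}\mathbb Z)^q\cap[0,\log s]^q$.

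For $\lambda\in\Lambda$, start from $\hat V_0=0$ and solve the horizon-$M$ problem

$$\hat H_l(y)=\min_{F\ni y}\hat{\mathbb E}_l(\lambda^Tv+\hat V_{l-1})(y_F+w),\qquad\hat V_l(x)=\min_{u\in\mathcal U(x)}\{\ell(x,u)+\hat H_l(Ax+Bu)\}.\tag{11}$$

The receding-horizon law $\hat\pi_\lambda$ is greedy for $\hat H_M$. The initial price $\lambda_1$ maximizes over $\Lambda$ the quantity

$$\hat D(\lambda)=\inf_{x\in\mathcal C}(\hat V_M-\hat V_{M-1})(x)-\lambda^T\alpha,$$

which is a sampled version of the gain bound of Odoni [1969].

**Operation during epoch $k$.**

1. Start the backup and run it for $N_k$ steps. Set $d=0\in\mathbb R^q$.
2. For batches $i=1,2,\dots$, apply $\hat\pi_{\lambda_i}$ for $T_i=i\lceil s^{1/3}\rceil$ steps. With $\bar v_i$ the average of $v(x_{t+1})$ over the batch and $\gamma=1/\log s$, set
$$\lambda_{i+1}=\lfloor\lambda_i+\gamma(\bar v_i-\bar\alpha)\rfloor_\Lambda.\tag{12}$$
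Here $\lfloor\cdot\rfloor_\Lambda$ clips to $[0,\log s]^q$ and rounds down to $\Lambda$.
3. After each step of a batch, update $d\leftarrow(d+v(x_{t+1})-\bar\alpha)_+$. Once some $d_j>b-N-1$, run the backup for the rest of the epoch.

The scheme does not use $L$, $\kappa$ or $\tau$.

**Theorem 2 (Safety of adaptive SMPC).** *Under Assumption 1, the scheme is admissible and satisfies (3) for every noise sequence and every seed. It satisfies (2) for every i.i.d. noise law on $\mathcal W$.*

**Theorem 3 (Regret of adaptive SMPC).** *Let Assumptions 1 and 2 hold, and let the problem be regular. Then*

$$\operatorname{Reg}(T)\le CT^{1/3}\log^3T\qquad\text{for all }T\ge2.$$

*The constant $C$ depends on the noise law only through $L$, $\kappa$ and $\tau$.*

**Remark 3.** A confidence margin of order $t^{-1/2}$ sums to order $\sqrt T$. Our risk margin $\eta_k$ has order $t^{-2/3}$ up to logarithms, because safety does not depend on the accuracy of any estimate. The monitor bounds the violations in each time window, and the random start times convert this into (2).

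Unlike constraint tightening, our scheme does not bound the violation probability conditionally on each history. The next section shows that such a bound can force linear regret.

## 6. Case Study: Scalar Integrator

Consider $x_{t+1}=x_t+u_t+w_t$ with $x_0=0$, $|w_t|\le1$, $|u_t|\le4$ and $\ell=9x^2+4u^2$. The constraint is $\mathbb P(x_t\le1/4)\ge3/4$. Take $\mathcal Y=[-1,1/2]$ and $\mathcal C=[-2,3/2]$. The backup $u=-x-7/8$ satisfies Assumption 1 with $N=1$. Write $y=x+u$.

For uniform noise, $\mathbb Ev(y+w)=(y+3/4)_+/2$ on $\mathcal Y$. Completing the square in (7) at price $9$ gives

$$V^*(x)=12x^2+\tfrac32x,\qquad y^*(x)=\tfrac14x-\tfrac3{16}\in\left[-\tfrac{11}{16},\tfrac3{16}\right],\qquad\Gamma(x,u)\ge16\,(y-y^*(x))^2,$$

with equality when $y\ge-3/4$. The feedback $y=y^*(x)$ has stationary violation probability $1/4$. It is therefore optimal, with cost $J_0=73/16$. Translating its steady state gives $J(a)\le J_0-9(a-\alpha)+36(a-\alpha)^2$ near $\alpha$, so $\lambda^*=9$. Any two shifted noise laws overlap on $[-1/2,0]$, so the problem is regular.

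A controller that keeps the conditional violation probability at most $1/4$ must have $y_t\le-1/4$. It then incurs $\Gamma\ge1/64$ whenever $x_t\ge-1/8$, an event of probability at least $1/16$. By (10), its regret is linear.

Now let $\mathcal P$ be the class of densities on $[-1,1]$ that are $1$-Lipschitz there and satisfy $|p-1/2|\le\epsilon_0$.

**Theorem 4 (Price of learning).** *For this plant and a sufficiently small $\epsilon_0>0$, there are $c,C>0$ such that, for all large $T$,*

$$cT^{1/3}\le\inf\ \sup_{p\in\mathcal P}\operatorname{Reg}(T)\le CT^{1/3}\log^3T.$$

*The infimum is over admissible controllers that satisfy (2) for every $p\in\mathcal P$. They may know $T$ and need not satisfy (3).*

The densities in the lower bound all have mean $0$ and variance $1/3$, so knowing these statistics does not help. The optimal input depends on the noise density at the constraint boundary. Estimating it leads to cube-root rates, as in Kim and Pollard [1990].

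## 7. Conclusion and Future Work

With a robust backup, chance constraints and their pathwise counterpart can be enforced exactly without knowing the noise distribution. For regular problems satisfying Assumption 2, the full chance-constrained optimum is approached with regret $\tilde O(T^{1/3})$. When the multiplier is nonzero, no controller with the pathwise guarantee has a smaller exponent.

Open questions include the exact logarithmic factor, the rate when the optimal closed loop does not mix, and whether a tractable approximation of (11) preserves the regret bound. Theorem 2 holds with any admissible feedback computed from the same samples in place of $\hat\pi_\lambda$, so such an approximation would remain safe.

## Appendix A. Proofs

The positive constants $C,c$ may change from line to line. Except in the proof of Theorem 1, they depend on the noise law only through $L,\kappa,\tau$, as does the meaning of "large $s$". Lemma 2 applies to $x_t$ for every $t\ge1$, also conditionally on the history up to time $t-1$. It also applies to every steady state.

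### A.1 Proof of Lemma 1

By compactness of $\mathcal Z$, the time-averaged laws of any admissible trajectory have weak limit points, and these are steady states. Every steady state satisfies $\mu(v)=\int\mathbb Ev(Ax+Bu+w)\,d\mu$, where the integrand is continuous by (4). The backup thus yields a steady state with $\mu(v)=0$, and the infimum in (5) is finite and attained. Convexity and monotonicity are immediate.

The sections $\mathcal U(x)$ of a polytope are Lipschitz in $x$ for the Hausdorff distance [Walkup and Wets, 1969]. With (4), this shows that $\mathcal T_\lambda V$ has Lipschitz constant at most $C(1+|\lambda|+\operatorname{sp}V)$.

Let $V^\beta=\mathcal T_\lambda(\beta V^\beta)$ be the value function with discount $\beta<1$. We bound its span. Let $z^1_t=(x^1_t,u^1_t)$ be optimal from $x$, and let $z^0_t$ be the backup trajectory from $x'$, under the same noise. Fix a stabilizing gain $K$ and set $\theta_t=\vartheta^{(t-N)_+}$ with $\vartheta<1$. Starting from $x'$, apply

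$$u_t=\theta_tu^0_t+(1-\theta_t)u^1_t+Ke_t,\qquad e_t=x_t-\theta_tx_t^0-(1-\theta_t)x_t^1.$$

Then $e_t=0$ for $t\le N$, and

$$e_{t+1}=(A+BK)e_t+(\theta_t-\theta_{t+1})(x^0_{t+1}-x^1_{t+1}).$$

Hence $|e_t|\le C(1-\vartheta)\theta_t$ for all $\vartheta$ near $1$. By the margin in Assumption 1, we can fix $\vartheta$ so that $z^0_t+(e_t,Ke_t)/\theta_t\in\mathcal Z$. The new trajectory is then admissible by convexity, and it lies within $C\theta_t$ of $z_t^1$.

The stage cost $\ell+\lambda^T\mathbb Ev(Ax+Bu+w)$ is Lipschitz, so $V^\beta(x')\le V^\beta(x)+C(1+|\lambda|)$. The functions $V^\beta-V^\beta(x_0)$ are therefore bounded and equi-Lipschitz. Letting $\beta\to1$ along a subsequence gives (7), with $\operatorname{sp}(V)\le C(1+|\lambda|)$.

Any bounded solution of (7) is Lipschitz, and it obeys the same span bound: make the comparison above with $z^1$ greedy, and let the horizon tend to infinity. Finally, integration gives $\mu(\ell+\lambda^Tv)=\rho(\lambda)+\mu(\Gamma_{H_{\lambda,V}})$ for every steady state. The last term vanishes for a limit point of the greedy closed loop. This proves both formulas for $\rho(\lambda)$. ∎

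### A.2 Proof of Lemma 2

Extend $H$ to a bounded continuous function on $\mathbb R^n$, and let $H_k=H+k\operatorname{dist}(\cdot,\mathcal Y)$. Write $\mathcal U=\{u:f_i^Tu\le b_i\text{ for all }i\}$ with $f_i\neq0$; it has nonempty interior by Assumption 1. The function $\chi(u)=\prod_i(b_i-f_i^Tu)_+^2$ is $C^1$ and log-concave. For $\beta>0$, define

$$\Psi(x,\theta)=\beta\log\int\chi(u)\exp\left(\frac{\theta^Tu-u^TRu-H_k(Ax+Bu)}{\beta}\right)du.$$

Let $\bar u(x)\in\mathcal U$ and $\operatorname{Cov}$ denote the mean and covariance under the normalized integrand. Then $\nabla_\theta^2\Psi=\operatorname{Cov}(u)/\beta\succeq0$.

Put $G=A^{-1}B$ and $\phi(u)=u^TRu-\beta\log\chi(u)$. At the state $x+G\zeta$, the substitution $u=u'-\zeta$ removes $\zeta$ from the argument of $H_k$. We may therefore differentiate in $\zeta$, and at $\zeta=0$ we obtain

$$\operatorname{div}_\zeta\bar u(x+G\zeta)=-m+\beta^{-1}\operatorname{tr}\operatorname{Cov}(u,\nabla\phi(u))\ \ge\ -m+2\lambda_{\min}(R)\operatorname{tr}\nabla^2_\theta\Psi.$$

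For the inequality, write the trace of the covariance as $\frac12\mathbb E(u-\tilde u)^T(\nabla\phi(u)-\nabla\phi(\tilde u))$, with $\tilde u$ an independent copy, and use strong convexity of $\phi$.

The derivatives in $\zeta$ are continuous in $x$, so they commute with the expectation over $x=y+w$. By (4), each coordinate of $\zeta\mapsto\mathbb E\bar u(x+G\zeta)$ has Lipschitz constant at most $L\|G\|\operatorname{diam}\mathcal U$. Hence

$$\mathbb E\operatorname{tr}\nabla_\theta^2\Psi(x,\theta)\le C_0:=\frac{m(1+L\|G\|\operatorname{diam}\mathcal U)}{2\lambda_{\min}(R)}\qquad\text{for all }\theta.$$

It follows that

$$\mathbb E[\Psi(x,\theta)+\Psi(x,-\theta)-2\Psi(x,0)]\le C_0|\theta|^2.$$

Let $\beta\to0$ and then $k\to\infty$. The bracket is nonnegative, so Fatou's lemma gives the same bound for the limit

$$\Psi_0(x,\theta)=\max_{u\in\mathcal U(x)}\{\theta^Tu-u^TRu-H(Ax+Bu)\}.$$

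For $u\in\mathcal U(x)$ and either sign,

$$\pm\theta^T(u-\pi(x))-\Gamma_H(x,u)\le\Psi_0(x,\pm\theta)-\Psi_0(x,0)\mp\theta^T\pi(x).$$

Both right-hand sides are nonnegative, and their sum is the second difference above. Thus $\mathbb E|\theta^T(u-\pi(x))|\le\mathbb E\Gamma_H+C_0|\theta|^2$. Taking $\theta$ along each coordinate axis and optimizing its length proves (8).

For the last claim, greediness of $\hat\pi$ gives $\Gamma_H(x,\hat\pi(x))\le\delta\|B\||\hat\pi(x)-\pi(x)|+\delta^2$. Take expectations and apply (8). ∎

### A.3 Proof of Lemma 3

(a) By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion at almost every interior point of its domain. This gives (9) near $\alpha$. Since $J$ is bounded, increasing $\kappa$ extends it to all $a\ge0$.

(b) Let $z_t,z_t'$ be two trajectories of $\pi^*$ under the same noise. Their midpoint is admissible, and the priced stage cost is strongly convex. By (7), each trajectory has expected priced cost at most $T\rho(\lambda^*)+C$ over $T$ steps, while the midpoint has at least $T\rho(\lambda^*)-C$. Hence $\sum_{t<T}\mathbb E|z_t-z'_t|^2\le C$.

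Some $t<T$ therefore has $\mathbb E|z_t-z'_t|\le C/\sqrt T$. By (4), the two state laws at time $t+1$ are within $\mathrm{TV}$ distance $C/\sqrt T$. This distance cannot increase afterwards, which proves (R2).

(c) Put $D(\lambda)=\rho(\lambda)-\lambda^T\alpha$. Since $-\lambda^*=\nabla J(\alpha)$, Lemma 1 gives $D(\lambda^*)=J(\alpha)$. Summing (7) along a trajectory now yields (10).

If $\mu$ attains $J(\alpha)$, integrating (7) gives $\mu(\Gamma)+\lambda^{*T}(\alpha-\mu(v))=0$. Both terms are nonnegative, so both vanish. By (8), $u=\pi^*(x)$ holds $\mu$-almost surely. Condition (R2) then forces $\mu=\mu^*$. ∎

We record two consequences. Convexity gives $\lambda^{*T}\alpha\le J(0)\le\max\ell$, so $|\lambda^*|\le C$. Also $D(\lambda)\le J(a)+\lambda^T(a-\alpha)$ for all $a\ge0$. Using (9) with $a-\alpha$ a small multiple of $\lambda^*-\lambda$, we obtain

$$D(\lambda)\le J(\alpha)-c\min\{|\lambda-\lambda^*|^2,1\}\qquad\text{for all }\lambda\ge0.\tag{13}$$

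### A.4 Proof of Theorem 1

Suppose a feedback $\pi$ mixes as in (R2), with steady state $\mu$, and let $f$ be bounded. Under $\pi$, the series $\psi(x)=\sum_{t\ge1}(\mathbb E_xf(x_t)-\mu(f))$ is bounded by $2\tau\operatorname{sp}(f)$. It solves the Poisson equation

$$\mu(f)+\psi(x)=\mathbb E(f+\psi)(Ax+B\pi(x)+w).$$

By (4), along *any* admissible trajectory,

$$f(x_{t+1})-\mu(f)=\psi(x_t)-\psi(x_{t+1})+\xi_{t+1}+O(|u_t-\pi(x_t)|).\tag{14}$$

Here $\xi_{t+1}$ is $(f+\psi)(x_{t+1})$ minus its conditional mean, a bounded martingale difference.

Choose $j$ with $\lambda_j^*>0$, so that $\mu^*(v_j)=\alpha_j$. Apply (14) with $\pi=\pi^*$ and $f=v_j$. Let

$$f_2(x)=\operatorname{Var}\big[(v_j+\psi)(Ax+B\pi^*(x)+w)\big].$$

We claim that $\mu^*(f_2)>0$. Otherwise, $\xi_t=0$ almost surely in the stationary closed loop. Since $v_j$ is integer valued, $X_t=\exp(2\pi\mathrm i\,\psi(x_t))$ then satisfies $X_t=e^{2\pi\mathrm i\alpha_jt}X_0$. Stationarity and $\alpha_j\in(0,1)$ give $\mathbb EX_0=0$, so mixing gives $\mathbb E[X_t\mid x_0]\to0$. But this conditional expectation has modulus one, a contradiction.

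Now take a controller satisfying (3), and put $\bar R=1+\operatorname{sp}(V^*)+\max_{t\le T}\operatorname{Reg}(t)\ge1$. By (10),

$$\sum_{t<T}\mathbb E\Gamma(x_t,u_t)\le\bar R,\qquad\mathbb E|S_{t,j}|\le C\bar R\quad(t\le T).$$

Consider a window of $l$ steps in $\{1,\dots,T-1\}$. Let $E$ be the sum of $\mathbb E\Gamma(x_t,u_t)$ over the window, and let $\Xi$ be the sum of $\xi_{t+1}$. Lemma 2 and the Cauchy–Schwarz inequality give $\sum\mathbb E|u_t-\pi^*(x_t)|\le C\sqrt{lE}$. Summing (14),

$$\mathbb E|\Xi|\le C(\bar R+\sqrt{lE}).$$

By (4), the conditional variance of $\xi_{t+1}$ is $f_2(x_t)+O(|u_t-\pi^*(x_t)|)$. Applying (14) to $f_2$ gives

$$\mathbb E\Xi^2\ge l\mu^*(f_2)-C(1+\sqrt{lE}).$$

Azuma's inequality gives $\mathbb E\Xi^4\le Cl^2$. If $E\le1$ and $l$ is large, Hölder's inequality therefore yields

$$\mathbb E|\Xi|\ge(\mathbb E\Xi^2)^{3/2}(\mathbb E\Xi^4)^{-1/2}\ge c\sqrt l.$$

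Take $l=\lceil C_1\bar R^2\rceil$ with $C_1$ large. The two bounds on $\mathbb E|\Xi|$ force $E\ge c$ in every window. Summing over disjoint windows gives $\bar R\ge c\lfloor(T-1)/l\rfloor$, and hence $\bar R^3\ge cT$. ∎

### A.5 Proof of Theorem 2

Every applied input lies in $\mathcal U(x_t)$, so the scheme is admissible. Fix $j$, and count $v_j(x_{t+1})$ as a violation of step $t$.

The monitor $d_j$ is the largest sum of $v_j-\bar\alpha_j$ over a window of batch steps ending at the current time. It never exceeds $b-N$, and each start of the backup causes at most $N$ violations. Hence, after the first $N$ steps of an epoch,

$$\text{any }l\text{ consecutive steps contain at most }\bar\alpha_jl+b\text{ violations.}\tag{15}$$

*Budget.* The first $l$ steps of epoch $k$ contain at most $N$ violations if $l<N_k$. If $l\ge N_k$, they contain at most $N+b+\alpha_j(l-N_k)\le\alpha_jl-b$. So $S_{t,j}$ never falls more than $N$ below its value at the start of an epoch, and it increases over each complete epoch. Since $S_{\sigma_{k_0},j}\ge\alpha_j2^{k_0}\ge N$, constraint (3) follows.

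*Chance constraints.* Condition on the start times. After its first $N$ steps, epoch $k$ has forgotten its starting state. Its trajectory is then a fixed function of $w_0,\dots,w_{s-1}$ and $w_{\sigma_k},w_{\sigma_k+1},\dots$. The joint law of these variables is the same for every $\sigma_k\ge s$.

Continue the epoch indefinitely. The violation probability $p_{k,i}$ at its step $i\ge N$ thus does not depend on the start times. Set $p_{k,i}=1$ for $0\le i<N$. By (15), any $l$ consecutive $p_{k,i}$ sum to at most $\bar\alpha_jl+2b$.

Let $2^k\le t<2^{k+1}$ with $k\ge k_0$, and put $\theta=\mathbb P(\sigma_k\le t)$. Step $t$ belongs to epoch $k$ if $\sigma_k\le t$, and to the preceding epoch otherwise. Averaging over the independent start times,

$$\mathbb Ev_j(x_{t+1})\le\Big[\theta(\alpha_j-\eta_k)+\frac{\eta_k}2\Big]+(1-\theta)\Big[\alpha_j-\frac{\eta_{k-1}}2\Big]\le\alpha_j,$$

because $\eta_{k-1}\ge\eta_k$. For $k=k_0$ the second term is absent, and the first is at most $\alpha_j$. No violation occurs before $\sigma_{k_0}$. ∎

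### A.6 Two Auxiliary Lemmas

**Lemma 4.** *Under the assumptions of Theorem 3, there is $\epsilon_1>0$ with the following property. For prices $\lambda,\lambda'\ge0$ within $\epsilon_1$ of $\lambda^*$, one can choose solutions $V_\lambda$ of (7), with $V_{\lambda^*}=V^*$, and greedy feedbacks $\pi_\lambda$ such that:*

*(a) $\operatorname{sp}(V_\lambda-V_{\lambda'})\le C|\lambda-\lambda'|$, and $\pi_\lambda$ mixes as in (R2) with $\tau_1=3\tau+1$ in place of $\tau$.*

*(b) If $\hat V_0=0$ and $\|\hat V_i-\mathcal T_\lambda\hat V_{i-1}\|_\infty\le\epsilon\le\epsilon_1$ for $i\le l$, then $\operatorname{sp}(\hat V_l-V_\lambda)\le C(\epsilon+e^{-cl})$.*

*(c) The stationary violation vector $a(\lambda)$ of $\pi_\lambda$ satisfies*

$$|a(\lambda)-a(\lambda')|\le C|\lambda-\lambda'|,\qquad(\lambda-\lambda^*)^T(a(\lambda)-\alpha)\le-c|\lambda-\lambda^*|^2.$$

*Proof.* The operators $\mathcal T_\lambda$ are nonexpansive in span, and $\operatorname{sp}(\mathcal T_\lambda V-\mathcal T_{\lambda'}V)\le C|\lambda-\lambda'|$. Replacing the inputs by $\pi^*$ one step at a time and using (4) gives, for any admissible controller,

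$$\mathrm{TV}(\operatorname{law}x_{t+l},\mu^*)\le2^{-\lfloor l/\tau\rfloor}+C\sum_{i=t}^{t+l-1}\mathbb E|u_i-\pi^*(x_i)|,\tag{16}$$

where $\mu^*$ also denotes its state marginal.

*Local contraction.* Let $\mathcal B=\{V:\operatorname{sp}(V-V^*)\le\epsilon_2\}$ and $|\lambda-\lambda^*|\le\epsilon_2$. The first $\tau_1$ iterates of any $V\in\mathcal B$ stay within span $C\epsilon_2$ of $V^*$. By (4) and Lemma 2, their greedy feedbacks satisfy $\mathbb E|u_i-\pi^*(x_i)|\le C\epsilon_2$ for $i\ge1$. For small $\epsilon_2$, (16) puts the law of $x_{\tau_1}$ within $1/4$ of $\mu^*$ from every initial state.

For $V,V'\in\mathcal B$, using the greedy feedbacks of $V'$ gives

$$\mathcal T_\lambda^{\tau_1}V-\mathcal T_\lambda^{\tau_1}V'\le\mu^*(V-V')+\tfrac14\operatorname{sp}(V-V').$$

Exchanging $V$ and $V'$ shows that $\mathcal T_\lambda^{\tau_1}$ contracts span by $1/2$ on $\mathcal B$.

For $\epsilon_1$ small relative to $\epsilon_2$, this operator maps $\mathcal B$ into itself. It has a unique fixed point $V_\lambda$ there, modulo constants, and this fixed point is Lipschitz in $\lambda$. The function $\mathcal T_\lambda V_\lambda$ is also a fixed point in $\mathcal B$, so $V_\lambda$ solves (7). The $\mathrm{TV}$ bound above applies to $\pi_\lambda$, which proves (a).

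*Entry into $\mathcal B$.* Let $U_k=\mathcal T_{\lambda^*}^k0-k\rho(\lambda^*)-V^*$. Then

$$U_{k+1}(x)=\min_{u\in\mathcal U(x)}\{\Gamma(x,u)+\mathbb EU_k(Ax+Bu+w)\}.$$

Thus $\min U_0\le U_k\le\max U_0$, and both $\operatorname{sp}(U_k)$ and $\mu^*(U_k)$ are nonincreasing. Given $K\ge4l$, choose $k\in[K,2K]$ with $\mu^*(U_{k-l}-U_k)\le Cl/K$. Applying $\pi^*$ for $l$ steps gives

$$U_k\le\mu^*(U_k)+C(2^{-l/\tau}+l/K).$$

Conversely, the optimal $k$-step controller from any $x$ has total expected $\Gamma$ at most $\operatorname{sp}(V^*)$. Some window of length $l$ in $[1,k)$ therefore has total at most $Cl/K$. If this window ends at time $t$, then (8) and (16) give

$$U_k(x)\ge\mathbb EU_{k-t}(x_t)\ge\mu^*(U_k)-C(2^{-l/\tau}+l/\sqrt K).$$

Choosing $l$ and then $K$ large makes $\operatorname{sp}(U_{2K})\le\epsilon_2/4$.

For small $\epsilon_1$, the errors $r_i=\operatorname{sp}(\hat V_i-V_\lambda)$ now satisfy $r_{2K}\le\epsilon_2/2$. Along $i=2K,2K+\tau_1,\dots$ they obey $r_{i+\tau_1}\le r_i/2+2\tau_1\epsilon\le\epsilon_2/2$. Nonexpansiveness covers the remaining indices, which proves (b).

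*Violation vectors.* Apply (14) with $\pi=\pi_\lambda$ to the stationary loop of $\pi_{\lambda'}$, and take expectations. Part (a), (4) and Lemma 2 give the Lipschitz bound in (c). Lemma 1 gives $\rho(\lambda^*)\le\rho(\lambda)+(\lambda^*-\lambda)^Ta(\lambda)$. Together with (13), this gives the second bound. ∎

**Lemma 5.** *Under the assumptions of Theorem 3, let $\delta=s^{-1/3}\log s$. For large $s$, with probability at least $1-1/s$:*

*(a) $|\lambda_1-\lambda^*|\le Cs^{-1/5}$;*

*(b) $\hat H_M$ is $C\delta$-close to $H_{\lambda,V_\lambda}$ for every $\lambda\in\Lambda$ within $\epsilon_1$ of $\lambda^*$.*

*Proof.* For fixed $\lambda$, the function $\hat V_{l-1}$ is bounded by $C\log^3s$ and is independent of group $l$. There are polynomially many prices, stages and cells. Hoeffding's inequality, a union bound and (4) give, with probability at least $1-s^{-2}$,

$$\|\hat V_l-\mathcal T_\lambda\hat V_{l-1}\|_\infty\le\epsilon:=s^{-2/5}\qquad\text{for all }\lambda\in\Lambda,\ l\le M.$$

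Lemma 4(b) then gives $\operatorname{sp}(\hat V_{M-1}-V_\lambda)\le C\epsilon$ for prices within $\epsilon_1$ of $\lambda^*$.

For any bounded $V$, integration against an optimal steady state gives $\inf(\mathcal T_\lambda V-V)\le\rho(\lambda)$. Thus $\hat D\le D+\epsilon$ on $\Lambda$. At the grid point nearest $\lambda^*$, the span bound gives $\hat D\ge J(\alpha)-C\epsilon$. Hence $D(\lambda_1)\ge J(\alpha)-C\epsilon$, and (13) proves (a).

For (b), write $\lambda^Tv+\hat V_{M-1}=f+g+\text{const}$, where $f=\lambda^Tv+V_\lambda$ and $\|g\|_\infty\le C\epsilon$. The map $y\mapsto\mathbb Eg(y+w)$ is $C\epsilon$-Lipschitz. Note that $M\log s/s\le C\delta^3$. Hoeffding's inequality, conditionally on the earlier groups, bounds the sampling error of $g$ at all points $y_F$ by $C\epsilon\delta^{3/2}\le\delta^2$.

Next, $V_\lambda$ is Lipschitz and parallel halfspaces are nested, so (4) gives

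$$\mathbb E\big(f(y+w)-f(y'+w)\big)^2\le C|y-y'|.$$

By Bernstein's inequality, the sampling error of this difference is at most

$$C\big(\sqrt{|y-y'|\delta^3}+\delta^3\big)\le C(\delta|y-y'|+\delta^2)$$

for all pairs of cell points. Both sampling bounds hold for all relevant prices with probability at least $1-s^{-2}$. Passing from cell points to arbitrary points adds $O(1/s)$. ∎

### A.7 Proof of Theorem 3

By (10), it suffices to show that any initial segment of epoch $k$ contributes at most $Cb$ to the expected sum of

$$\Gamma(x_t,u_t)+\lambda^{*T}(\alpha-v(x_{t+1})).$$

These bounds sum to $O(T^{1/3}\log^3T)$ over $2^k\le T$. Each step contributes at most $C$. We may therefore assume that $s$ is large and ignore the first $N_k=O(b)$ steps.

Condition on the start times and on samples for which Lemma 5 holds. We analyze the batches without the monitor and show that it is unlikely to intervene. There are at most $3s^{1/3}$ batches, each with $T_i\le Cs^{2/3}$. Set

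$$e_i=|\lambda_i-\lambda^*|,\qquad\nu_i=\frac{\log s}{\sqrt{T_i}}=\frac{\nu_1}{\sqrt i}.$$

Then $c\delta\le\nu_i\le s^{-1/6}\log s$ and $\eta_k\le\nu_i$.

*Step 1: violations in one batch.* Suppose $e_i\le\epsilon_1$. By Lemmas 2 and 5, $|u_t-\pi_{\lambda_i}(x_t)|$ has conditional mean at most $C\delta$ at every step of the batch except the first. Sum (14) with $\pi=\pi_{\lambda_i}$ and $f=v_j$. Apply Azuma's inequality to the $\xi_t$ and to the centered input errors. With conditional probability at least $1-s^{-2}$, every partial sum within the batch satisfies

$$\Big|\sum\big(v(x_{t+1})-a(\lambda_i)\big)\Big|\le C\big(1+T_i\delta+\sqrt{T_i\log s}\big)\le CT_i\nu_i.\tag{17}$$

Call the run *good* if Lemma 5 holds and (17) holds in every batch with $e_i\le\epsilon_1$. This has probability at least $1-2/s$. Steps 2–4 concern a good run.

*Step 2: prices.* For $\lambda\ge0$ within $\epsilon_1/2$ of $\lambda^*$, consider the exact update $\lambda^+=(\lambda+\gamma(a(\lambda)-\alpha))_+$. By Lemma 3(c), $\lambda^*$ is a fixed point of this update, so $e_+:=|\lambda^+-\lambda^*|\le\epsilon_1$ for small $\gamma$. The projection inequality and Lemma 4(c), used at $\lambda^+$, give

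$$\begin{aligned}e_+^2+|\lambda^+-\lambda|^2-|\lambda-\lambda^*|^2&\le2\gamma(a(\lambda)-\alpha)^T(\lambda^+-\lambda^*)\\&\le-2c\gamma e_+^2+2C\gamma|\lambda^+-\lambda|e_+.\end{aligned}$$

Hence $(1+2c\gamma-C^2\gamma^2)e_+^2\le|\lambda-\lambda^*|^2$. By (17), the actual update (12) differs from the exact one by at most $C\gamma\nu_i$. Therefore

$$e_{i+1}\le(1-c\gamma)e_i+C\gamma\nu_i.$$

Lemma 5 gives $e_1\le\sqrt\gamma\,\nu_1$. Unrolling the recursion and splitting the sum at $i/2$ yields

$$e_i\le C\nu_i\big(1+(\sqrt{\gamma i}+\gamma i)e^{-c\gamma i}\big)\le C\nu_i.$$

This is below $\epsilon_1/2$ for large $s$, so the argument applies inductively to all batches. The upper clipping in (12) is never active.

Since $T_i-T_{i-1}=T_1$, summation by parts gives, for any range of batches,

$$\Big|\sum_{i=I}^{I'}\frac{T_i}\gamma(\lambda_{i+1}-\lambda_i)\Big|\le\frac C\gamma\Big(\max_iT_i\nu_i+T_1\sum_i\nu_i\Big)\le Cs^{1/3}\log^2s.\tag{18}$$

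By Lemma 4(c), (17) also holds with $\mu^*(v)$ in place of $a(\lambda_i)$.

*Step 3: the monitor.* The update (12) implies

$$T_i(\bar v_i-\bar\alpha)\le\frac{T_i}\gamma\big(\lambda_{i+1}-\lambda_i+s^{-1}\mathbf 1\big).$$

Any window consists of complete batches and at most two partial ones. Use (18) for the complete batches, and (17) with $\mu^*(v)\le\alpha$ for the partial ones. This gives $d_j\le Cs^{1/3}\log^2s<b-N-1$. The monitor therefore does not intervene in a good run.

*Step 4: unused budget.* If coordinate $j$ is not clipped at zero in (12), then $(\bar\alpha-\bar v_i)_j\le(\lambda_i-\lambda_{i+1})_j/\gamma$.

If it is clipped and $\lambda_j^*>0$, then $\lambda_j^*\le e_{i+1}\le C\nu_i$. In that case $\mu^*(v_j)=\alpha_j$, so $|(\bar\alpha-\bar v_i)_j|\le C\nu_i$, and $(\lambda_i-\lambda_{i+1})_j\ge0$. Combining the cases,

$$T_i\lambda^{*T}(\bar\alpha-\bar v_i)\le\frac{T_i}\gamma\lambda^{*T}(\lambda_i-\lambda_{i+1})+CT_i\nu_i^2.$$

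Here $T_i\nu_i^2=\log^2s$. Sum over batches using (18), and treat a final partial batch by (17) and Lemma 3(c). Replacing $\bar\alpha$ by $\alpha$ adds at most $Cs\eta_k$. Thus $\sum\lambda^{*T}(\alpha-v(x_{t+1}))\le Cb$.

*Step 5: control error.* Whether $e_i\le C\nu_i$ is known at the start of batch $i$. When it holds, Lemmas 4(a) and 5 show that $\hat H_M$ is $C\nu_i$-close to $H^*$. By Lemma 2, the conditional expectation of the sum of $\Gamma$ over the batch is then at most $C(1+T_i\nu_i^2)\le C\log^2s$. All such batches together contribute at most $Cs^{1/3}\log^2s$.

Runs that are not good contribute at most $Cs\cdot2/s$. The total is at most $Cb$, as required. ∎

### A.8 Proof of Theorem 4

Throughout, $V^*$, $y^*$, $\Gamma$ and $J_0$ refer to uniform noise.

*Upper bound.* By Theorems 2 and 3, it suffices to find $L,\kappa,\tau$ that work for all of $\mathcal P$. Take $\epsilon_0\le1/4$. Each $p\in\mathcal P$ has total variation at most $4$ on $\mathbb R$, so $L=4$ works. Any two of its shifts by points of $\mathcal Y$ share mass at least $1/8$. Hence $\tau=6$ works for every feedback, and all Bellman operators contract span by $7/8$.

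By this contraction, for bounded $\lambda$, the gain and the solution of (7) for $p$ are within $O(\epsilon_0)$ of those for uniform noise, the latter in span. Let $-\lambda_p$ be a subgradient of $J_p$ at $\alpha$. Then $\lambda_p$ is bounded and maximizes $D_p$. By (13) for uniform noise, $\lambda_p\to9$ as $\epsilon_0\to0$, uniformly over $\mathcal P$.

Since $\Gamma\ge16(y-y^*)^2$, every greedy choice for $p$ at price $\lambda_p$ lies within $1/32$ of $y^*(x)$ once $\epsilon_0$ is small. An optimal steady state for $p$ uses only such choices.

Translate this steady state by $(x,u)\mapsto(x+\theta,u)$ with $|\theta|\le1/32$. The result is a steady state with $y\in[-3/4,1/4]$. Its cost is quadratic in $\theta$. Its violation probability has a $1$-Lipschitz derivative in $\theta$ that is at least $1/4$. Inverting this relation gives (9) near $\alpha$ with uniform constants, and boundedness of $J_p$ extends it to all $a\ge0$.

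*Lower bound.* We use a hypercube of alternatives, as in Assouad's method [Tsybakov, 2009]. Fix a smooth $\varphi\ne0$ supported in $(0,1)$, with $|\varphi''|\le1$ and $\int\varphi=\int z\varphi(z)\,dz=0$. Tile $[-3/4,1/4]$ by $1/r$ intervals $[y_i,y_i+r]$. For signs $\omega_i\in\{\pm1\}$, set

$$\Delta_\omega(y)=r^2\sum_i\omega_i\varphi\Big(\frac{y-y_i}r\Big),\qquad p_\omega(w)=\frac12+\Delta_\omega'\Big(\frac14-w\Big).$$

For small $r$, the density $p_\omega$ belongs to $\mathcal P$ and has mean $0$ and variance $1/3$. It changes $\mathbb Ev(y+w)$ by $\Delta_\omega(y)$. Since $V^*$ is quadratic, $\mathbb EV^*(y+w)$ is unchanged. Under $p_\omega$, the derivation of (10) therefore gives

$$\mathbb E\sum_{t<T}\ell(x_t,u_t)=TJ_0+9\,\mathbb ES_T+\sum_{t<T}\mathbb E\big[\Gamma(x_t,u_t)+9\Delta_\omega(x_t+u_t)\big]+O(1).\tag{19}$$

*A controller that knows $\omega$.* Consider the feedback $y=y^*(x)-\frac15\Delta_\omega'(y^*(x))+\theta$ with $\theta=O(r^2)$. In its steady state, $y^*(x)$ lies in the tiled interval and has a density of uniformly bounded variation. By integration by parts, any $f$ with zero integral on each tile satisfies $|\mathbb Ef(y^*)|\le Cr\|f\|_\infty$. Hence

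$$\mathbb E\Delta_\omega(y^*)=O(r^3),\qquad\mathbb E\Delta'_\omega(y^*)=O(r^2),\qquad\mathbb E\Delta_\omega'(y^*)^2=r^2\!\int\varphi'^2+O(r^3).$$

Taylor's formula now gives

$$\mathbb E[\Gamma+9\Delta_\omega(y)]\le\Big(\frac{16+9/2}{25}-\frac95\Big)\mathbb E\Delta_\omega'(y^*)^2+O(r^3)\le-cr^2.$$

Since $\mathbb Ex=\mathbb Ey$, the violation probability is $1/4+2\theta/3+O(r^2)$, with an error constant independent of $\theta$. A mixture of the steady states with $\theta=\pm Cr^2$ makes it exactly $1/4$. The stationary form of (19) then gives $J_{p_\omega}(\alpha)\le J_0-cr^2$.

*A controller that does not know $\omega$.* Draw $\omega$ uniformly, and let $\bar\omega_{i,t}=\mathbb E[\omega_i\mid w_0,\dots,w_{t-1}]$. Flipping one sign changes the noise law by $O(r^3)$ in Kullback–Leibler divergence. Pinsker's inequality gives $\mathbb E|\bar\omega_{i,t}|\le C\sqrt{Tr^3}$ for $t\le T$. The likelihood factorizes over tiles, and one sample moves each log-odds by $O(r)$. So $|\bar\omega_{i,t}|\le|\bar\omega_{i,t-1}|+Cr$.

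We have $\Gamma+9\Delta_\omega(y)\ge0$ unless $|y-y^*(x)|\le Cr$. Given the history at time $t\ge1$, the conditional mean of this quantity is therefore at least

$$-Cr^2\sum_i\big(|\bar\omega_{i,t-1}|+Cr\big)\,\mathbf 1\{|y^*(x_t)-y_i|\le Cr\}.$$

Given the history at time $t-1$, each indicator has probability at most $Cr$. The expectation is thus at least $-Cr^2(\sqrt{Tr^3}+r)$.

Constraint (2) gives $\mathbb ES_T\ge0$ for every $\omega$. By (19), the regret averaged over $\omega$ is at least

$$Tr^2\big(c-C\sqrt{Tr^3}-Cr\big)-C.$$

Choosing $1/r=\lceil C_2T^{1/3}\rceil$ with $C_2$ large makes this at least $cT^{1/3}$ for all large $T$. ∎
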